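\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}

\begin{document}

\title[Order statistics under many conservation laws]{Order statistics of discrete samples under many linear conservation laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose $n$ boxes receive i.i.d. numbers of balls, with a positive mass function $q$ such that $q(x+1)/q(x)\to\gamma<1$, as for Poisson or negative binomial counts. The counts are then conditioned on a linear statistic $T$ with values in an arbitrary abelian group. It is shown that, if the entropy of $T$ is $o(n)$, then for typical values of $T$ the top order statistics merge in total variation with those of the independent sample, and so inherit its oscillations and ties. If the positions of the fullest boxes are recorded as well, the condition becomes $o(n\ln m_n/m_n^2)$, where $m_n$ is the typical size of the maximum. Both orders are optimal. For a prescribed value of $T$ with probability $\exp(-o(n/m_n^2))$, conditioning asymptotically cannot lower the top order statistics, and merging holds if the value is a mode. If $T$ has a transitive symmetry group, merging holds at every value with probability at least $\exp(-\sqrt n/\ln^2n)$, and the exponent $1/2$ is optimal. No local limit theorem is used. Applications to contingency tables, designs and currents on graphs are given.
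\end{abstract}

\maketitle

\section{Introduction}
\subsection{Extreme values and conservation laws}
The maximum of an integer-valued sample often has no limit law. Let $X=(X_1,\dots,X_n)$ be i.i.d. on $\mathbb N=\{0,1,\dots\}$, with mass function $q$ and mean $\lambda$. Throughout the paper $q$ is fixed and satisfies
\begin{equation}\label{ass}
q(x)>0\ \text{ for all }x\in\mathbb N,\qquad \lim_{x\to\infty}\frac{q(x+1)}{q(x)}=\gamma\in[0,1).
\end{equation}
Set
\[
m_n:=\min\{x\in\mathbb N:\PP(X_1>x)\le 1/n\},
\]
so that $m_n\to\infty$ and $m_n=O(\ln n)$. The maximum $X_{(n)}$ stays within a tight distance of $m_n$, and for $\gamma=0$ it clusters on two consecutive values. Its law, like that of the number of ties, oscillates with $n$ \cite{Anderson,Ottolini}.

Ottolini \cite{Ottolini} shows that for Poisson and negative binomial counts these features survive conditioning on the number of balls $\sum X_i$, and reads this as an equivalence of ensembles for order statistics. See \cite{KSC} for the classical multinomial theory and \cite[Section 19]{Janson} for general weights. The standard tool is the local limit theorem for the conserved quantity.

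Many models conserve much more than the number of balls: the margins of a table, the degrees of a hypergraph, the divergence of a current. The purpose of this paper is to determine how much can be conserved before the extremes are affected.

Existing methods do not settle this question. High-dimensional local limit theorems require arithmetic and geometric hypotheses on the constraints \cite{BH10,BH12,KLP}. For instance, the general theorem of Kuperberg, Lovett and Peled \cite{KLP}, for $d$ constraints on Bernoulli variables, needs symmetry, bounded integer bases, and $n$ of order at least $d^6$. Entropy and transference arguments \cite{Csiszar,LM} describe marginals and empirical averages, but their additive errors are much larger than the probability $1/n$ that a given box is extreme. For square matrices with constant margins, first order upper bounds on the largest entry are proved in \cite{CDS,Wu} by means of asymptotic enumeration. For a fixed number of nonlinear constraints, the maximum is studied on the scale of large deviations in \cite{Nam}.

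Here the constraints are arbitrary linear ones. Let $a_1,\dots,a_n$ be elements of an abelian group, all of which may depend on $n$, and define
\[
T(x):=\sum_{i=1}^nx_ia_i,\qquad T:=T(X),\qquad p(b):=\PP(T=b).
\]
Let $H:=-\sum_bp(b)\ln p(b)$ be the entropy of $T$. When $p(b)>0$, let $Y^b$ have the law of $X$ given $T=b$. Denote by $\OO_k(x)$ the list of the $k$ largest coordinates of $x$, in decreasing order. The total variation distance $\tv$ between random variables is the distance between their laws.

\begin{theorem}\label{values}
There is a constant $C$, depending only on $q$, such that for all $1\le k\le n$ and all linear statistics $T$,
\[
\sum_bp(b)\,\tv\bigl(\OO_k(Y^b),\OO_k(X)\bigr)\le C\Bigl(\frac{k^4(1+H)}{n}\Bigr)^{1/6}.
\]
In particular, for fixed $k$ the left side tends to zero whenever $H=o(n)$. For no $\epsilon>0$ can this condition be replaced by $H\le\epsilon n$.
\end{theorem}

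Thus, if $H=o(n)$, the clustering, the oscillations and the probabilities of ties of the independent sample are shared by $Y^b$, for all $b$ outside a set of vanishing probability. This covers any system of $d=o(n/\ln n)$ equations with polynomially bounded integer coefficients, for which $H=O(d\ln n)$.

\begin{remark}
The relative entropy of $Y^b$ with respect to $X$ is $-\ln p(b)$, and its average is $H$. So $H=o(n)$ is the usual equivalence of ensembles in the sense of specific relative entropy \cite{Touchette}, averaged over $b$. Theorem \ref{values} says that for linear conservation laws this weak equivalence already determines the extremes. Linearity is essential, since $X_{(n)}$ is itself a statistic of bounded entropy.
\end{remark}

The conserved quantities carry information on where the maximum is before they carry information on how large it is. Let $\LL_k(x)$ be the list of the pairs $(i,x_i)$ for the $k$ fullest boxes, with ties broken uniformly at random.

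\begin{theorem}\label{positions}
If $H=o(n\ln m_n/m_n^2)$, then for every fixed $k$
\[
\sum_bp(b)\,\tv\bigl(\LL_k(Y^b),\LL_k(X)\bigr)\to0.
\]
For no $\epsilon>0$ can the condition be replaced by $H\le\epsilon n\ln m_n/m_n^2$.
\end{theorem}

This second threshold is of order $n(\ln\ln n)^3/\ln^2n$ for Poisson counts, and of order $n\ln\ln n/\ln^2n$ for negative binomial ones.

\subsection{Prescribed values of the conserved quantities}
In combinatorial models the value $b=b_n$ is given in advance. Write $Y=Y^b$ and
\[
K:=-\ln p(b).
\]
Call $b$ a \emph{mode} if it cannot be made more likely by moving balls, that is, if $p(b+T(v))\le p(b)$ for all $v\in\mathbb Z^n$ with $\sum v_i=0$. Every maximizer of $p$ is a mode, and for $T=\sum X_i$ every value is a mode.

\begin{theorem}\label{prescribed}
Suppose $K=o(n/m_n^2)$, and let $k$ be fixed.
\begin{itemize}
\item[(i)] There is a coupling under which, with probability tending to one, $Y_i=X_i$ for every box $i$ listed in $\LL_k(X)$. On this event $\OO_k(Y)\ge\OO_k(X)$ coordinatewise.
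\item[(ii)] If $b$ is a mode, then $\tv(\LL_k(Y),\LL_k(X))\to0$.
\end{itemize}
\end{theorem}

The order $n/m_n^2$ is optimal. In the Poisson case it is the cost of removing a fraction of order $1/m_n$ of the balls, which lowers the maximum. Part (i) says that no system of linear constraints lowers it at a cost of smaller order.

Constraints can raise the maximum cheaply, for instance by prescribing $X_1$. Below a cost of about $\sqrt n$, this can only happen in a small set of boxes known in advance. Call $T$ \emph{symmetric} if the permutations of the boxes which preserve $\{x\in\mathbb Z^n:T(x)=0\}$ act transitively.

\begin{theorem}\label{symmetric}
Suppose $K\le\sqrt n/\ln^2n$. There is a deterministic set $\mathcal E$ of $o(n)$ boxes such that, if $Y^\circ$ is obtained from $Y$ by emptying the boxes in $\mathcal E$, then for every fixed $k$
\[
\tv\bigl(\LL_k(Y^\circ),\LL_k(X)\bigr)\to0.
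\]
If $T$ is symmetric, one can take $\mathcal E=\emptyset$.
\end{theorem}

The conclusion can fail when $K=O(\sqrt n\ln n)$, even for Poisson counts and symmetric $T$; see Section \ref{ex2}. To apply the last two theorems one needs a lower bound on $p(b)$. At the mean of $T$, the following bound is available.

\begin{theorem}\label{centre}
Suppose that $\lambda$ is an integer, $n\ge2$, and $a_1,\dots,a_n\in\{0,1\}^d\subset\mathbb Z^d$. Then, for a constant $C$ depending only on $q$,
\[
\PP(T=\EE T)\ge\exp(-Cd\ln^4n).
\]
Consequently, for $b=\EE T$, Theorem \ref{prescribed} applies if $d=o(n/\ln^6n)$, and Theorem \ref{symmetric} applies if $d=o(\sqrt n/\ln^6n)$.
\end{theorem}

The proofs never determine the asymptotics of $p(b)$. They show instead that, for most boxes $i$, the other boxes can compensate for extra balls placed in $i$ at almost no cost.

Several ingredients are borrowed. That a small entropy increment forces approximate invariance under translations is familiar from random walks on groups \cite{KV,BDKY}. A related use of the Hellinger distance gives the scale $n/m^2$ in the communication complexity of the $\ell^\infty$ norm \cite{BJKS}. The differentiation in Lemma \ref{area} is the area theorem of coding theory \cite{AKB}. The proof of Theorem \ref{symmetric} uses the extraction of a Bernoulli part \cite{McDonald}, and that of Theorem \ref{centre} uses Skorokhod's embedding \cite{Durrett}. The main new estimate for prescribed values is Lemma \ref{ratio}, a one-sided ratio limit theorem whose constant depends neither on the group nor on the coefficients.

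\section{The typical case}
From now on $m=m_n$, $[n]=\{1,\dots,n\}$ and $\kappa=\min(q(0),q(1))$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $q$. By \eqref{ass}, there is $\bar\gamma<1$ such that for all $x,s\in\mathbb N$
\begin{equation}\label{tail}
q(x+s)\le C\bar\gamma^sq(x),\qquad \PP(X_1\ge x+s)\le C\bar\gamma^s\,\PP(X_1\ge x).
\end{equation}

Let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. It is a metric, it does not increase when the same map or Markov kernel is applied to both laws, and $h^2$ is subadditive on product measures. Moreover $\tv\le h$ and $h^2\le D$, where $D$ is the relative entropy.

Given i.i.d. integer variables $Z_1,\dots,Z_n$ and $A\subset[n]$, write
\[
S_A:=\sum_{j\in A}Z_ja_j,\qquad h_i(A):=h\bigl(S_{A\setminus i},\,S_{A\setminus i}+a_i\bigr).
\]
Let $A_s$ be the random set containing each box independently with probability $s$. In expressions such as $h_i(A_s)$ or the entropy $H(S_{A_s})$, the set is first held fixed, so that these are functions of the set.

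\begin{lemma}\label{area}
Suppose $Z_1$ has finite entropy, and mass at least $\kappa$ at each of $0$ and $1$. Then $g(s):=\frac1n\sum_i\EE\,h_i(A_s)^2$ is nonincreasing, and
\[
\int_0^sg(t)\,dt\le\frac{2}{\kappa n}\,\EE\,H(S_{A_s}).
\]
\end{lemma}

\begin{proof}
Enlarging $A$ adds an independent summand, so $h_i(A)$ is nonincreasing in $A$. The polynomial $f(s)=\EE H(S_{A_s})$ vanishes at $0$ and satisfies
\[
f'(s)=\sum_i\EE\bigl[H(S_{A_s\cup i})-H(S_{A_s\setminus i})\bigr].
\]
Fix $A$ and $i$. Let $P_x$ be the law of $S_{A\setminus i}+xa_i$, and $\bar P$ that of $S_{A\cup i}$. The difference of entropies is the mutual information between $Z_i$ and $S_{A\cup i}$, namely
\[
\sum_x\PP(Z_i=x)D(P_x\|\bar P)\ge\kappa\bigl(h(P_0,\bar P)^2+h(P_1,\bar P)^2\bigr)\ge\frac\kappa2h_i(A)^2.
\]
Hence $f'\ge\kappa ng/2$.
\end{proof}

The following construction isolates the fullest boxes. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1)$, independent of $X$. Given $1\le z\le\sqrt n$, choose $u$ with
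\[
\PP(X_1+U_1>u)=z/n.
\]
Then $u\le m+1$, and $u\ge2$ for large $n$, as will be assumed. Call box $i$ \emph{high} if $X_i+U_i>u$, and \emph{low} otherwise. Let $I$ and $J$ be the sets of high and low boxes, and put $\Xi_i=X_i\mathbf 1_{\{i\in I\}}$. The notation $\Xi(Y)$, $I(Y)$ refers to the same construction, with the same $u$, applied to another vector $Y$.

Let $\tilde q$ be the law of the count in a low box. It is supported on $[0,\lfloor u\rfloor]$ and has mass at least $\kappa$ at each of $0$ and $1$. Let $V$ have the law of the count in a high box. By \eqref{tail},
\begin{equation}\label{overshoot}
V\ge\lfloor u\rfloor,\qquad \PP(V\ge\lfloor u\rfloor+1+s)\le C\bar\gamma^s.
\end{equation}
If ties are broken by the $U_i$ and $|I|\ge k$, the $k$ fullest boxes are high, and given $\Xi$ the ties among high boxes are broken uniformly. Therefore, for any $Y$,
\begin{equation}\label{reduce}
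\tv\bigl(\LL_k(Y),\LL_k(X)\bigr)\le\tv\bigl(\Xi(Y),\Xi(X)\bigr)+\PP(|I|<k).
\end{equation}
By Chebyshev's inequality, $\PP(|I|<k)\le4/z$ when $z\ge2k$.

In the rest of this section $S_A$, $h_i$ and $g$ refer to the law $\tilde q$. Given $\Xi$, the statistic $T$ is distributed as $S_J+\sum_{i\in I}\Xi_ia_i$. The set $J$ is distributed as $A_{1-z/n}$, and $1-z/n\ge1/2$. Since $\EE H(S_J)=H(T\mid\Xi)\le H$, Lemma \ref{area} gives
\begin{equation}\label{areabound}
\int_0^{1/2}g(t)\,dt\le\frac{2H}{\kappa n},\qquad g(1/2)\le\frac{4H}{\kappa n}.
\end{equation}

Finally, the sum in Theorem \ref{values} is the distance between the law of $(\OO_k(X),T)$ and the product of its marginals, and similarly in Theorem \ref{positions}. A law within $\epsilon$ of some product measure is within $3\epsilon$ of the product of its marginals. It is thus enough to approximate by any product measure.

\subsection{Proof of Theorem \ref{values}}
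The idea is to reveal which boxes are high. Their counts are then known up to bounded shifts, which $T$ cannot detect.

\begin{proof}[Proof of the bound in Theorem \ref{values}]
Put $\delta=k^4(1+H)/n$. One may assume that $n$ is large and $\delta\le1/8$. Take $z=k^2\delta^{-1/3}$, so that $2k\le z\le\sqrt n$. Define
\[
\tilde T:=\sum_{j\in J}X_ja_j+\lfloor u\rfloor\sum_{i\in I}a_i.
\]
Condition on $\Xi$ and remove the excess balls one at a time. Since $h_i(J)$ is independent of $\Xi_i$, the triangle inequality, \eqref{overshoot} and \eqref{areabound} give
\begin{equation}\label{step1}
\tv\bigl((\Xi,T),(\Xi,\tilde T)\bigr)\le\EE\sum_{i\in I}(\Xi_i-\lfloor u\rfloor)h_i(J)\le Cz\sqrt{g(1/2)}\le Cz\sqrt{H/n}.
\end{equation}

Let $\mu_N$ be the law of the $k$ largest among $N$ independent copies of $V$, completed by zeros if $N<k$. Given $I$ and $\tilde T$, the vector $\OO_k(\Xi)$ has law $\mu_{|I|}$. If $N'$ copies are ranked with random tie breaking, each is among the first $k$ with probability at most $k/N'$. Hence
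\[
\tv(\mu_N,\mu_{N'})\le k\,\frac{|N-N'|}{\max(N,N')}.
\]
As $|I|$ is binomial with mean $z$, it follows that $\EE\,\tv(\mu_{|I|},\mu_{\lceil z\rceil})\le2k/\sqrt z$. So the law of $(\OO_k(\Xi),\tilde T)$ is within $2k/\sqrt z$ of a product measure.

Since $\OO_k(X)=\OO_k(\Xi)$ when $|I|\ge k$, by \eqref{step1} the law of $(\OO_k(X),T)$ is within
\[
Cz\sqrt{H/n}+\frac{2k}{\sqrt z}+\frac4z\le C\delta^{1/6}
\]
of a product measure.
\end{proof}

\subsection{Proof of Theorem \ref{positions}}
Now shifts of order $m$ have to be absorbed. The factor $\ln m$ comes from sharing them among a well chosen number of groups of boxes.

\begin{proof}[Proof of the convergence in Theorem \ref{positions}]
Fix $z\ge2k$. As $L$ runs over the powers of two not exceeding $m$, the intervals $(\frac1{4L},\frac1{2L}]$ are disjoint. By \eqref{areabound} and the monotonicity of $g$, one such $L$ satisfies
\[
\frac1L\,g\Bigl(\frac1{2L}\Bigr)\le\frac{CH}{n\ln m}.
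\]
Inside $J$ one can choose at random disjoint sets $B_1,\dots,B_L$, each distributed as $A_{1/(2L)}$. Given $t\in\mathbb N$, write $t=t_1+\dots+t_L$ with integers $0\le t_l\le1+t/L$. Shift the $l$-th partial sum by $t_la_i$. The properties of $h$ recalled above give
\[
h\bigl(S_{J\setminus i},S_{J\setminus i}+ta_i\bigr)^2\le\sum_{l=1}^Lh\bigl(S_{B_l\setminus i},S_{B_l\setminus i}+t_la_i\bigr)^2\le\sum_{l=1}^Lt_l^2\,h_i(B_l)^2.
\]
Consequently
\begin{equation}\label{longshift}
\frac1n\sum_i\EE\,h\bigl(S_{J\setminus i},S_{J\setminus i}+ta_i\bigr)\le C(t+m)\sqrt{\frac{H}{n\ln m}}.
\end{equation}

Let $X'$ be obtained from $X$ by replacing the count of each high box with a fresh sample from $\tilde q$. Then $X'$ is independent of $\Xi$. Given $\Xi$ and $(X_i')_{i\in I}$, both $T$ and $T(X')$ are translates of $S_J$. Their difference is $\sum_{i\in I}(\Xi_i-X_i')a_i$, where $0\le\Xi_i-X_i'\le\Xi_i$. The pair $(\Xi_i,X_i')$ is independent of $J\setminus i$, and $\EE V\le Cm$. By \eqref{longshift},
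\[
\tv\bigl((\Xi,T),(\Xi,T(X'))\bigr)\le Czm\sqrt{\frac{H}{n\ln m}}\to0.
\]
The second pair has a product law, so $\sum_bp(b)\,\tv(\Xi(Y^b),\Xi(X))\to0$. Now use \eqref{reduce} and let $z\to\infty$.
\end{proof}

\subsection{Some examples: revealed boxes and block sums}
It remains to prove the last assertions of the two theorems.

For Theorem \ref{values}, let $T=(X_1,\dots,X_{\lfloor\epsilon n\rfloor})$, so that $H\le C\epsilon n$. Take $n=\lceil1/\PP(X_1>j)\rceil$ with $j\to\infty$. Then $\PP(X_{(n)}\le j)\to e^{-1}$. With probability tending to $1-e^{-\epsilon}$, the value of $T$ rules out this event. The sum in the theorem is therefore at least $e^{-1}(1-e^{-\epsilon})-o(1)$.

For Theorem \ref{positions}, fix $M>0$ and let $T$ list the sums over $\lfloor n/B\rfloor$ disjoint blocks of $B=\lceil Mm^2\rceil$ boxes. For large $n$,
\[
H\le C\,\frac nB\ln B\le\frac CM\cdot\frac{n\ln m}{m^2}.
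\]
Let $i_*$ be the fullest box, and consider the event that it lies in a block with sum larger than $\lambda B$. Under the product of the laws of $i_*$ and $T$, its probability tends to $1/2$ by the central limit theorem.

Under the joint law, $X_{i_*}-m$ is tight. Given $i_*$ and $X_{i_*}+U_{i_*}=y$, the other boxes are i.i.d. conditioned on $X_i+U_i<y$. The other counts in the block are thus within $B/(n+1)$ of an i.i.d. sample from $q$ in total variation. So the probability of the event tends to $\Phi(1/(\sigma\sqrt M))>1/2$, where $\sigma^2$ is the variance of $q$ and $\Phi$ is the normal distribution function. Merging fails for every $M$, already for $k=1$.

\section{The prescribed case}
The following lemma takes the place of the local limit theorem.

\begin{lemma}\label{ratio}
Let $Z_1,\dots,Z_n$ be i.i.d. integer variables with mass at least $\kappa$ at each of $0$ and $1$. Let $p_A$ be the mass function of $S_A$, and suppose $p_{[n]}(b)=e^{-K}>0$. Set
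\[
r_j(t):=e^K\,p_{[n]\setminus j}(b-ta_j).
\]
Then, for all $t\in\mathbb Z$ and a constant $C$ depending only on $\kappa$,
\[
\sum_{j=1}^n\bigl(1-r_j(t)\bigr)_+\le C(1+|t|)\sqrt{nK}.
\]
\end{lemma}

Conditioning on $S_{[n]}=b$ multiplies $\PP(Z_j=t)$ by $r_j(t)$. The lemma therefore bounds a relative error, however small $\PP(Z_j=t)$ may be.

\begin{proof}
Replacing $(Z_j,a_j,b,t)$ by $(1-Z_j,-a_j,b-\sum a_j,1-t)$ if necessary, assume $t\ge1$. Assume also $t^2K\le n$, since otherwise the bound is trivial.

\emph{Step 1: a single ball.} Fix $A\subset[n]$ and $s$ with $p_A(s)>0$. The law of $(Z_j)_{j\in A}$ given $S_A=s$ has relative entropy $-\ln p_A(s)$ with respect to the product law. This is at least the sum of the relative entropies of its marginals. Using $D\ge h^2$ and keeping only the values $0$ and $1$,
\begin{equation}\label{super}
\kappa\sum_{j\in A}\sum_{x=0}^1\Biggl(\sqrt{\frac{p_{A\setminus j}(s-xa_j)}{p_A(s)}}-1\Biggr)^2\le\ln\frac1{p_A(s)}.
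\end{equation}
The case $A=[n]$, $s=b$, together with $(1-r)_+\le2|1-\sqrt r|$, gives
\begin{equation}\label{zero}
\sum_j\bigl(1-r_j(0)\bigr)_+\le C\sqrt{nK}.
\end{equation}
For $B\subset[n]\setminus j$ define
\[
\Delta_j(B):=e^K\sum_sp_{[n]\setminus(B\cup j)}(b-s)\Bigl(\sqrt{p_B(s-a_j)}-\sqrt{p_B(s)}\Bigr)^2.
\]
Average \eqref{super} against the probability $\omega(s)=e^Kp_A(s)p_{[n]\setminus A}(b-s)$. By Jensen's inequality, the right side becomes at most $\ln\sum_s\omega(s)/p_A(s)\le K$, the sum being over $p_A(s)>0$. Since $(\alpha-\beta)^2\le2(\alpha-1)^2+2(\beta-1)^2$, this yields
\[
\sum_{j\in A}\Delta_j(A\setminus j)\le2K/\kappa.
\]
Here the terms with $p_A(s)=0$ do not contribute to $\Delta_j(A\setminus j)$. Taking $A=A_\sigma$ with $0<\sigma\le1$,
\begin{equation}\label{delta}
\frac1n\sum_j\EE\,\Delta_j(A_\sigma\setminus j)\le\frac{2K}{\kappa\sigma n}.
\end{equation}

\emph{Step 2: $t$ balls, one for each group.} Fix $j$, write $a=a_j$, and take a partition $B_0,B_1,\dots,B_t$ of $[n]\setminus j$. On sequences $(s_0,\dots,s_t)$ with sum $b$, consider the measure
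\[
\mu(s_0,\dots,s_t):=e^K\prod_{l=0}^tp_{B_l}(s_l).
\]
Its total mass is $r_j(0)$. Since $\sum_x\PP(Z_j=x)r_j(x)=1$, one has $r_j(0)+r_j(1)\le1/\kappa$. On the support of $\mu$ put
\[
\zeta_l:=\sqrt{\frac{p_{B_l}(s_l-a)}{p_{B_l}(s_l)}}-1,\qquad 1\le l\le t.
\]
Restricting the convolution which defines $r_j(t)$ to the support of $\mu$,
\[
r_j(t)=e^K\sum_{s_0+\dots+s_t=b}p_{B_0}(s_0)\prod_{l=1}^tp_{B_l}(s_l-a)\ge\int\prod_{l=1}^t(1+\zeta_l)^2\,d\mu.
\]
The integrand is at least $1-2|\sum\zeta_l|-4\sum\zeta_l^2$. This is trivial if $\sum\zeta_l^2\ge1/4$, and otherwise it follows from $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$. Moreover $\int\zeta_l^2\,d\mu\le\Delta_j(B_l)$. With $Q_j:=\sum_{l=1}^t\Delta_j(B_l)$, it follows that
\begin{equation}\label{product}
r_j(t)\ge r_j(0)-4Q_j-2\int\Bigl|\sum_l\zeta_l\Bigr|\,d\mu.
\end{equation}

\emph{Step 3: cancellation.} If $\mu=0$ the last integral vanishes, so suppose $\mu\neq0$. Let $\bar\zeta_l$ be the conditional mean of $\zeta_l$ under $\mu$ given $s_1,\dots,s_{l-1}$. The differences $\zeta_l-\bar\zeta_l$ are orthogonal, so that
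\begin{equation}\label{martingale}
\int\Bigl|\sum_l(\zeta_l-\bar\zeta_l)\Bigr|\,d\mu\le\sqrt{Q_j/\kappa}.
\end{equation}
Let $F_l=B_0\cup B_l\cup\dots\cup B_t$ and $y=b-s_1-\dots-s_{l-1}$. The conditional law of $s_l$ is $p_{B_l}(s)p_{F_l\setminus B_l}(y-s)/p_{F_l}(y)$. From the identity
\[
2(\sqrt{\alpha\beta}-\beta)=\alpha-\beta-(\sqrt\alpha-\sqrt\beta)^2
\]
one obtains
\begin{multline*}
2p_{F_l}(y)\bar\zeta_l=p_{F_l}(y-a)-p_{F_l}(y)\\
-\sum_sp_{F_l\setminus B_l}(y-s)\Bigl(\sqrt{p_{B_l}(s-a)}-\sqrt{p_{B_l}(s)}\Bigr)^2.
\end{multline*}
The $\mu$-mass of a value $y$ is $e^Kp_{[n]\setminus(F_l\cup j)}(b-y)p_{F_l}(y)$. Hence
\begin{align}
2\int|\bar\zeta_l|\,d\mu&\le e^K\sum_yp_{[n]\setminus(F_l\cup j)}(b-y)\,\bigl|p_{F_l}(y-a)-p_{F_l}(y)\bigr|+\Delta_j(B_l)\notag\\
&\le\sqrt{2\bigl(r_j(0)+r_j(1)\bigr)\Delta_j(F_l)}+\Delta_j(B_l),\label{drift}
\end{align}
by the Cauchy--Schwarz inequality. Combining \eqref{product}, \eqref{martingale} and \eqref{drift},
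\[
\bigl(1-r_j(t)\bigr)_+\le\bigl(1-r_j(0)\bigr)_++C\Bigl(Q_j+\sqrt{Q_j}+\sum_{l=1}^t\sqrt{\Delta_j(F_l)}\Bigr).
\]

Now choose the partition at random. Each box goes independently to $B_0$ with probability $1/2$, and to each other part with probability $1/(2t)$. Each $F_l$ is then distributed as $A_\sigma\setminus j$ for some $\sigma\ge1/2$. By \eqref{delta},
\[
\frac1n\sum_j\EE\,Q_j\le\frac{4t^2K}{\kappa n},\qquad\frac1n\sum_j\EE\,\Delta_j(F_l)\le\frac{4K}{\kappa n}.
\]
The lemma follows from \eqref{zero}, Jensen's inequality and $t^2K\le n$.
\end{proof}

\subsection{Proof of Theorem \ref{prescribed}}
Here $z\ge1$ is fixed, and $w(t):=\frac zn\PP(V=t)$ for $t\ge1$. This is the probability that a given box of $X$ is high with count $t$.

\begin{lemma}\label{coupling}
If $K=o(n/m^2)$, then $\Xi(X)$ and $\Xi(Y)$ can be coupled so that the expected number of boxes $j$ with $0\ne\Xi_j(X)\ne\Xi_j(Y)$ tends to zero.
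\end{lemma}

\begin{proof}
Write $\Xi=\Xi(X)$. The law of $\Xi(Y)$ has density
\[
\phi(\xi)=e^K\,\PP(T=b\mid\Xi=\xi)
\]
with respect to that of $\Xi$. Let $\xi^{j,t}$ denote $\xi$ with its $j$-th coordinate set to $t$. If $\phi(\xi)>0$ and $w(t)>0$, apply Lemma \ref{ratio} to the low boxes of $\xi$, with law $\tilde q$ and target $b-T(\xi)$. It gives
\begin{equation}\label{lowboxes}
\sum_{j:\,\xi_j=0}\bigl(\phi(\xi)-\phi(\xi^{j,t})\bigr)_+\le C(1+t)\,\phi(\xi)\sqrt{n\bigl(K-\ln\phi(\xi)\bigr)}.
\end{equation}
If $\phi(\xi)=0$ the left side vanishes. Since $\EE\phi(\Xi)=1$ and $\EE[\phi(\Xi)\ln\phi(\Xi)]\ge0$, Jensen's inequality bounds the mean of the left side at $\xi=\Xi$ by $C(1+t)\sqrt{nK}$.

Generate the two vectors one coordinate at a time. At step $j$, use a maximal coupling of the law of $\Xi_j$ with the conditional law of $\Xi_j(Y)$ given the earlier coordinates of $\Xi(Y)$. The probability that $0\ne\Xi_j(X)\ne\Xi_j(Y)$ is then
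\[
\sum_tw(t)\,\EE\Bigl(\EE\bigl[\phi(\Xi)-\phi(\Xi^{j,t})\bigm|\Xi_1,\dots,\Xi_{j-1}\bigr]\Bigr)_+\le\sum_tw(t)\,\EE\bigl(\phi(\Xi)-\phi(\Xi^{j,t})\bigr)_+.
\]
Sum over $j$, using \eqref{lowboxes} where $\Xi_j=0$ and the bound $\phi(\Xi)$ where $\Xi_j\neq0$. The total is at most
\[
Czm\sqrt{K/n}+\frac zn\,\EE|I(Y)|.
\]
Finally, $\EE|I(Y)|\le\ln\EE e^{|I(Y)|}\le K+\ln\EE e^{|I(X)|}\le K+2z$.
\end{proof}

In view of this coupling, merging only requires an upper bound on a first moment.

\begin{lemma}\label{criterion}
Let $K=o(n/m^2)$, $|\mathcal E|=o(n)$ and $0\le\eta=o(1/m)$. Suppose that
\begin{equation}\label{growth}
p(b-ta_i)\le e^{\eta t}p(b)\qquad\text{for all }t\in\mathbb N,\ i\notin\mathcal E.
\end{equation}
If $Y^\circ$ is $Y$ with the boxes in $\mathcal E$ emptied, then $\tv(\LL_k(Y^\circ),\LL_k(X))\to0$ for every fixed $k$.
\end{lemma}

\begin{proof}
Let $r_i$ be as in Lemma \ref{ratio}, for the law $q$. For $i\notin\mathcal E$,
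\[
\sum_{s\ge0}q(s)r_i(t+s)=\frac{p(b-ta_i)}{p(b)}\le e^{\eta t},
\]
and so
\[
q(0)\bigl(r_i(t)-1\bigr)\le e^{\eta t}-1+\sum_{s\ge1}q(s)\bigl(1-r_i(t+s)\bigr)_+.
\]
Summing over $i\notin\mathcal E$ and using Lemma \ref{ratio},
\[
\frac1n\sum_{i\notin\mathcal E}r_i(t)\le1+C(e^{\eta t}-1)+C(1+t)\sqrt{K/n}.
\]
By \eqref{overshoot}, $\EE e^{\eta V}\to1$ and $\EE V\le Cm$. Hence
\[
\EE|I(Y^\circ)|=\sum_{i\notin\mathcal E}\sum_tw(t)r_i(t)\le z+o(1).
\]
In the coupling of Lemma \ref{coupling}, let $N$ count the boxes $i\notin\mathcal E$ with $\Xi_i(X)=\Xi_i(Y)\ne0$. Then $\EE N\ge z-z|\mathcal E|/n-o(1)=z-o(1)$. The nonnegative integers $|I(X)|-N$ and $|I(Y^\circ)|-N$ thus have mean $o(1)$. When both vanish, $\Xi(X)=\Xi(Y^\circ)$. Conclude by \eqref{reduce}, letting $z\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prescribed}]
Extend the coupling of Lemma \ref{coupling} to the full vectors. For $z\ge2k$, the event in (i) fails with probability at most $4/z+o(1)$. Letting $z\to\infty$ slowly proves (i).

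For (ii), let $x$ be any value with $p(x)\ge p(b)$. Apply Lemma \ref{ratio} with target $x$ in place of $b$. For large $n$,
\[
\frac1n\sum_j\frac{p(x+a_j)}{p(x)}=\sum_{s\ge0}q(s)\,\frac1n\sum_jr_j(s-1)\ge1-C\sqrt{K/n}\ge e^{-\eta},
\]
where $\eta:=2C\sqrt{K/n}=o(1/m)$. So some box $j$ satisfies $p(x+a_j)\ge e^{-\eta}p(x)$.

Suppose that $p(b-ta_i)>e^{\eta t}p(b)$ for some $i$ and $t$. Starting from $b-ta_i$, the previous step can be repeated $t$ times, since the probability stays above $p(b)$. It produces a value
\[
b-ta_i+a_{j_1}+\dots+a_{j_t}
\]
which is more likely than $b$. This is impossible when $b$ is a mode. Hence \eqref{growth} holds with $\mathcal E=\emptyset$, and Lemma \ref{criterion} applies.
\end{proof}

\subsection{Proof of Theorem \ref{symmetric}}
\begin{proof}[Proof of Theorem \ref{symmetric}]
The first step bounds $H$ in terms of $K$, by a standard argument with dissociated sets. Related comparisons for Bernoulli sums are studied in \cite{Li}.

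Let $\Gamma\subset[n]$ be a maximal set for which $(a_j)_{j\in\Gamma}$ has distinct subset sums. Each $X_j$ can be generated so that, with probability $2\kappa$, it is a fair coin on $\{0,1\}$. Condition on which boxes of $\Gamma$ hold coins, and on all the remaining counts. If there are $N$ coins in $\Gamma$, then $T$ is uniform on $2^N$ values. Hence $p(b)\le(1-\kappa)^{|\Gamma|}$, and $|\Gamma|\le K/\kappa$.

By maximality, every $a_i$ is a combination of $(a_j)_{j\in\Gamma}$ with coefficients in $\{0,\pm1\}$. So $T$ is a function of $|\Gamma|$ integer variables, each of absolute mean at most $\lambda n$, and therefore of entropy at most $C\ln n$. It follows that
\[
H\le CK\ln n\le C\sqrt n/\ln n.
\]

Now apply Lemma \ref{area} with the law $q$, and set
\[
L:=\lceil\sqrt n(\ln n)^{3/4}\rceil,\qquad\eta:=(\ln n)^{-5/4}=o(1/m).
\]
Then $g(1/L)\le2HL/(\kappa n)\le C(\ln n)^{-1/4}$, so the set
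\[
\mathcal E:=\bigl\{i:\EE\,h_i(A_{1/L})^2>1/8\bigr\}
\]
has size $o(n)$. A permutation $\pi$ preserving the kernel of $T$ induces an automorphism $a_i\mapsto a_{\pi(i)}$ of the group generated by the $a_i$, and hence preserves $\mathcal E$. If $T$ is symmetric, $\mathcal E$ is therefore empty for large $n$.

Fix $i\notin\mathcal E$ and write $a=a_i$. A uniformly random assignment shows that $[n]\setminus i$ has a partition into $L$ parts $B$ over which $h_i(B)^2$ has average at most $1/8$. At least $L/2$ of these parts have $h_i(B)\le1/2$. For such a part, $\omega(s):=\min(p_B(s),p_B(s+a))$ has total mass at least $1/2$, and
\[
p_B(s)\ge\tfrac12\bigl(\omega(s)+\omega(s-a)\bigr).
\]
So $S_B$ can be generated in such a way that, with probability $1/2$, it is the sum of a variable with law proportional to $\omega$ and of $a$ times an independent fair coin. Doing this independently in these parts gives a representation
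\[
T=W+Za.
\]
Here the number $N$ of coins is binomial with at least $L/2$ trials and parameter $1/2$, and given $(W,N)$ the variable $Z$ is $\mathrm{Bin}(N,1/2)$. The ratio of consecutive binomial coefficients shows that, for every $x$,
\[
p(x+a)\ge\EE\Bigl[\frac{N-Z}{Z+1}\,;\,T=x\Bigr].
\]
If $N\ge L/8$ and $Z\le(1+\eta/8)N/2$, the fraction is at least $e^{-\eta/2}$ for large $n$. By Hoeffding's inequality, these conditions fail with probability at most
\[
2e^{-c\eta^2L}\le2\exp\bigl(-c\sqrt n(\ln n)^{-7/4}\bigr)\le(1-e^{-\eta/2})\,p(b),
\]
where the last step holds for large $n$ because $K\le\sqrt n/\ln^2n$. Thus
\[
p(x+a)\ge e^{-\eta}p(x)\qquad\text{whenever }p(x)\ge p(b).
\]
If $p(b-ta)>e^{\eta t}p(b)$, then $t$ applications of this bound would give $p(b)>p(b)$. So \eqref{growth} holds, and Lemma \ref{criterion} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{centre}}
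The idea is to build $X$ from the constant vector by symmetric steps, each of which conserves $T$ with a probability that is not too small.

\begin{proof}[Proof of Theorem \ref{centre}]
Let $c_0=\EE(X_1-\lambda)_+$. Define a random pair $\alpha\le\lambda\le\beta$ by
\[
\PP(\alpha=\beta=\lambda)=q(\lambda),\qquad\PP(\alpha=x,\beta=y)=\frac{(y-x)q(x)q(y)}{c_0}\quad(0\le x<\lambda<y).
\]
Let $(W_t)$ start at $\lambda$, take steps $\varepsilon-\varepsilon'$ with $\varepsilon,\varepsilon'$ independent fair coins, and stop at the time $\tau$ when it hits $\{\alpha,\beta\}$. By the gambler's ruin formula, $W_\tau$ has law $q$. Given $(\alpha,\beta)$, the mean exit time from any starting point is at most $\beta^2/2$. Therefore
\[
\PP(\tau>R\mid\alpha,\beta)\le2^{-\lfloor R/\beta^2\rfloor}.
\]
Also $\PP(\beta=y)\le Cyq(y)$. Since $W_R\le\beta$, \eqref{tail} gives
\[
\psi(x):=\frac{\PP(W_R=x)}{q(x)}\le\frac{\PP(\beta\ge x)}{q(x)}\le C(1+x).
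\]
As $\EE\psi(W_\tau)=1$, it follows that
\[
\EE\psi(X_1)^2-1=\EE\bigl[\psi(W_R)-\psi(W_\tau)\bigr]\le C\,\EE\bigl[(1+\beta)2^{-\lfloor R/\beta^2\rfloor}\bigr].
\]
The variable $\beta$ has an exponential tail. Splitting according to whether $\beta$ exceeds a large multiple of $\ln n$, the right side is at most $1/n$ for $R=\lceil C_1\ln^3n\rceil$, with $C_1$ depending only on $q$.

Run $n$ independent copies of this process, one for each box, and let $\mathbf W_t$ be the vector of their positions. Then $T(\mathbf W_0)=\EE T=:b$. Condition on the stopping barriers and on the past, and let $A$ be the set of walks which have not stopped. The next increment of $T(\mathbf W_t)$ is the difference of two independent copies of $\sum_{j\in A}\varepsilon_ja_j$. This sum takes at most $(n+1)^d$ values, so the increment vanishes with probability at least $(n+1)^{-d}$. Hence, by the Cauchy--Schwarz inequality,
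\[
(n+1)^{-dR}\le\PP\bigl(T(\mathbf W_R)=b\bigr)=\EE\Bigl[\prod_i\psi(X_i)\,;\,T=b\Bigr]\le\sqrt{(1+1/n)^n\,p(b)}.
\]
Thus $p(b)\ge e^{-1}(n+1)^{-2dR}$, which is the claimed bound. The last assertion follows from $m=O(\ln n)$.
\end{proof}

\subsection{Some examples: fewer balls and a wandering condensate}\label{ex2}
In both examples $q$ is Poisson with mean one.

To see that the order in Theorem \ref{prescribed} is optimal, fix $\epsilon>0$ and take $T=\sum X_i$ and $b=\lfloor(1-\epsilon/m)n\rfloor$. By Stirling's formula, $K\le\epsilon^2n/m^2$ for large $n$. Choose $\theta\in(0,1)$ so small that $\theta e^{-\epsilon}<1-e^{-\theta}$. Let $n=\lfloor\theta/\PP(X_1>j)\rfloor$ with $j\to\infty$, so that eventually $m=j$. The count $Y_1$ is $\mathrm{Bin}(b,1/n)$, and uniformly in $t>m$
\[
\PP(Y_1=t)\le\Bigl(\frac b{n-1}\Bigr)^t\frac{e^{-b/n}}{t!}\le\bigl(e^{-\epsilon}+o(1)\bigr)q(t).
\]
Therefore $\PP(Y_{(n)}>m)\le\theta e^{-\epsilon}+o(1)$, whereas $\PP(X_{(n)}>m)\to1-e^{-\theta}$. Both conclusions of the theorem fail.

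For Theorem \ref{symmetric}, let $n=B^2$ and split the boxes into $B$ blocks of size $B$. Put $M=2mB$. Let $T$ record the total number of balls and the block sums modulo $M$; this statistic is symmetric. Let $b$ prescribe the total $n+M$ and the residue $B$ in every block.

Block sums are nonnegative and $B<M$, so exactly one block has sum $B+M$ and all the others have sum $B$. Hence $Y_{(n)}\ge2m+1$. The fullest box is uniformly distributed, so emptying a deterministic set of $o(n)$ boxes does not restore merging. On the other hand,
\[
p(b)\ge\Bigl(\frac{e^{-B}B^B}{B!}\Bigr)^{B-1}q(2m+1)^B\ge\exp(-C\sqrt n\ln n),
\]
because $m\ln m=O(\ln n)$ for Poisson counts.

\section{Applications}
If the constraints determine the number of balls and $q$ is geometric, then $Y$ is uniform on their nonnegative integer solutions. If $q$ is Poisson, $Y$ has the hypergeometric law used in exact conditional tests \cite{DS}. These two choices are considered in Sections \ref{tables} and \ref{multiway}, with $\lambda$ a fixed positive integer.

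\subsection{Two-way tables}\label{tables}
Consider $r\times s$ tables with row sums $\lambda s$ and column sums $\lambda r$. Let $n=rs$, and assume only that $\min(r,s)/\ln^6n\to\infty$. By Theorem \ref{centre} with $d=r+s$, one has $K=o(n/m^2)$.

Constant margins are a mode, by the following argument from \cite{CDS,Wu}. Condition on the entrywise sum $(y_j)$ of two rows, and on all the other rows. The entries of the first row are then independent, with symmetric log-concave laws proportional to $q(x)q(y_j-x)$. Their sum is symmetric and unimodal, so bringing the two row sums closer together does not decrease $p$. The same holds for columns, and repeating the operation leads to constant margins.

By Theorem \ref{prescribed}, the largest entries and their positions merge with those of the independent table. For the uniform table this gives
\[
\sup_{j\in\mathbb N}\Bigl|\PP(Y_{(n)}\le j)-\exp\Bigl(-n\Bigl(\frac\lambda{1+\lambda}\Bigr)^{j+1}\Bigr)\Bigr|\to0.
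\]
For square tables, this sharpens the upper bound of \cite[Theorem 1.5]{Wu} to the full oscillating law. For the Fisher--Yates table, the largest entry clusters on two consecutive values, with asymptotically the same weights and the same probabilities of ties as for $n$ independent Poisson variables.

\subsection{Multiway tables and designs}\label{multiway}
Fix $1\le j<\nu$. Consider $\nu$-dimensional tables of side $N\to\infty$ in which all $j$-way margins are conserved, so that $n=N^\nu$ and $d=\binom\nu jN^j$.
\begin{itemize}
\item For margins sampled from the independent model, Theorems \ref{values} and \ref{positions} apply for every $j<\nu$.
\item For constant margins $\lambda N^{\nu-j}$, the lower bound of Theorem \ref{prescribed}(i) holds for every $j<\nu$.
\item For these constant margins and $2j<\nu$, Theorems \ref{symmetric} and \ref{centre} give $\tv(\LL_k(Y),\LL_k(X))\to0$.
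\end{itemize}
Tables with constant margins are orthogonal arrays of strength $j$ with repeated rows, and $Y_{(n)}$ is the largest multiplicity of a row.

The same three statements hold when the boxes are the $\nu$-subsets of $N$ points, and one conserves the number of times each $j$-subset is covered. At the mean, $Y$ is a random $j$-design of index $\lambda\binom{N-j}{\nu-j}$ with repeated blocks. In both models, merging at the mean for $\nu\ge3$ and $2j\ge\nu$, which includes magic cubes, is not settled here.

\subsection{Currents on arbitrary graphs}
Let $q$ be any law satisfying \eqref{ass}. Take a graph with $v$ vertices and average degree $\bar d\ge2$, and let the boxes be its $n=v\bar d$ oriented edges. Let $T$ record, at each vertex, the outgoing minus the incoming count. Then $Y^0$ is a random current without sources.

Fixing an orientation of each edge shows that $T$ is the difference of two i.i.d. vectors. By the Cauchy--Schwarz inequality, $0$ maximizes $p$, and hence $K\le H$. The coordinate of $T$ at a vertex $x$ has entropy at most $C\ln(2+\deg x)$, so by concavity
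\[
K\le H\le Cv\ln\bar d.
\]
Theorem \ref{prescribed} thus gives $\tv(\LL_k(Y^0),\LL_k(X))\to0$ for every sequence of graphs with $\bar d/(m_n^2\ln\bar d)\to\infty$. No regularity, expansion or connectivity is required.

\end{document}
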